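# Acyclic Ontological Queries: Subexponential Rewriting under Fixed Linear TGDs, and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rewriting an ontological query with $n$ atoms into a union of conjunctive queries can take $2^{\Omega(n)}$ disjuncts, however well the union is optimized. We determine how much is gained by using instead a Datalog program with boundedly many variables per rule. We consider acyclic Boolean queries and fixed ontologies, both without constants.

For linear tuple-generating dependencies (TGDs) whose existential rules pass on at most $f\ge1$ variables, we construct nonrecursive rewritings of size $2^{O(n^{f/(f+1)}\log n)}$ and depth $O(\log^2 n)$. For every $f$, the exponent $f/(f+1)$ is optimal among programs of polylogarithmic depth. For DL-Lite$_{\mathcal R}$, where $f=1$, it is optimal even among recursive programs. These lower bounds use no complexity assumption, and they allow constants and built-in predicates in the rewriting. Under the Exponential Time Hypothesis, the exponent is also optimal for arbitrary query answering algorithms.

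## 1 Introduction

**Query Rewriting.** A common way to answer a query under an ontology is to compile both into one query that a database system can run. Gottlob, Orsi and Pieris [1] compile into a union of conjunctive queries (UCQ). For linear TGDs they shrink the union by deleting implied atoms, and they measure the result by its numbers of disjuncts, atoms and joins.

Such optimizations cannot remove the exponential worst case. Take the TGD $a(X)\to b(X)$, and a query asking for a directed path of $m$ elements that all satisfy $b$. The $2^m$ ways of labelling the path with $a$ and $b$ are pairwise incomparable, and a UCQ needs a disjunct for each.

**Between Unions and Programs.** A Datalog program handles this example with $O(m)$ small rules, because it can share intermediate results. Section 2 of [1] weighs the two formats. Unions are easy to execute and to parallelize, programs are compact, and the authors call for a trade-off between them.

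Size alone does not capture this trade-off. Polynomial-size programs exist [7], but they leave the search to a rule with polynomially many variables. We therefore track three quantities:

- the *size* $s$ of the program;
- its *width* $k$, the largest number of variables in a rule;
- its *depth* $d$, the number of rounds that must be executed one after another.

In [1], "width" means the total number of joins. Here that quantity is bounded by $s$. We consider acyclic queries, which need only linear size and bounded width when there is no ontology, so any blow-up is caused by the ontology.

**An Example.** Consider the two TGDs
$$\mathit{reg}(Y)\to\exists Z\ \mathit{reg}(Z),\ \mathit{ptr}(Z,Y),\ \mathit{bit}_\beta(Z)\qquad(\beta\in\{0,1\}).$$
From one fact they generate all binary strings. A query can pick a string of $M$ bits and run $M$ tests on it. Each test follows up to $M$ pointers, so $n$ atoms can express a search over about $2^{\sqrt n}$ strings.

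If a TGD may pass on two variables, every element can also point to a recent checkpoint. A test then costs about $\sqrt M$ atoms, and the search grows to $2^{n^{2/3}}$ strings. With $f$ variables it grows to $2^{n^{f/(f+1)}}$. We show that no linear ontology behaves substantially worse, and that rewritings have to pay for this search.

**Contributions and Roadmap.** Say that an ontology has *frontier* at most $f$ if each existential rule passes at most $f$ variables from its body to its head. For acyclic Boolean queries with $n$ atoms, and rewritings of bounded width, we prove the following bounds on $\log s$.

| Fixed ontology | Programs allowed | Upper bound | Lower bound |
|---|---|---|---|
| DL-Lite$_{\mathcal R}$ (positive inclusions) | all, even recursive | $O(\sqrt n\log n)$ | $\Omega(\sqrt n/\log^3 n)$ |
| linear, frontier $f\geq 1$ | depth $O(\log^2 n)$ | $O(n^{f/(f+1)}\log n)$ | $\Omega(n^{f/(f+1)}/\log^3 n)$ |
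| sticky | depth $O(\log^2 n)$ | not considered | $\Omega(n/\log^4 n)$ |

Each upper bound holds for every ontology of the class. Each lower bound holds, unconditionally, for one ontology and infinitely many queries. For $f\ge2$ and unrestricted depth our matching bound is weaker: it concerns the time needed to construct the rewriting, and it assumes the Exponential Time Hypothesis (ETH).

Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 presents the rewriting. Section 5 constructs the hard ontologies, and Section 6 proves the lower bounds as trade-offs between $s$, $k$ and $d$.

## 2 The Size of Rewritings

The algorithms of [3], [1] and [2] produce UCQs. König et al. [5] show that the smallest UCQ rewriting is essentially unique, and compute it. Presto [6] produces nonrecursive Datalog for DL-Lite, of size exponential in the number of existential joins that it cannot eliminate. Gottlob and Schwentick [7] reach polynomial size by using two constants and unbounded width.

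Kikot et al. [8] introduced monotone circuit complexity to this area and proved exponential lower bounds for nonrecursive Datalog. Their ontologies grow with the query, and their bounds fail once the rewriting may use extra constants.

The closest work is by Bienvenu et al. [9, 10], on OWL 2 QL. For tree-shaped queries they obtain polynomial rewritings of bounded width when either the depth of the chase or the number of leaves is bounded. They also give a fixed ontology for which answering tree-shaped queries is NP-hard [10], building on [11]. The idea of writing an assignment along a chase branch, and testing it with query paths that climb back, comes from these reductions. The case $f=1$ of Theorem 14 is essentially theirs.

Our division of a query into short and tall parts combines the reasons behind their two tractable cases, and extends them to higher arity. To our knowledge, no bounded-width rewriting of size $2^{o(n)}$ was known for all acyclic queries, even under DL-Lite. Nor do we know of earlier unconditional bounds of the form $2^{n^{\Omega(1)}}$ for such rewritings under a fixed linear ontology, or of earlier work on the role of the frontier in the exponent.

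## 3 Preliminaries

### 3.1 Queries and TGDs

A schema is a finite set of predicates of positive arity. A database is a finite set of atoms over constants. Queries and TGDs contain no constants, and logarithms are binary.

A Boolean conjunctive query (BCQ) is *acyclic* if it has a *join tree*. This is a tree labelled by its atoms, each used at least once, in which the nodes containing any given variable are connected. A BCQ is *tree-shaped* if its atoms are unary or binary and the binary ones form a tree on its variables. Tree-shaped BCQs are acyclic.

A TGD $\phi(\mathbf X,\mathbf Y)\to\exists\mathbf Z\,\psi(\mathbf X,\mathbf Z)$ is *linear* if $\phi$ is a single atom. Its *frontier* is the set $\mathbf X$ of variables common to both sides. A set $\Sigma$ has frontier at most $f$ if $|\mathbf X|\le f$ whenever $\mathbf Z$ is nonempty. About stickiness [4] we need only that a set is sticky if no variable occurs twice in a body.

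We write $D\cup\Sigma\models q$ if $q$ holds in all models of $D$ and $\Sigma$. Equivalently, $q$ holds in $\mathit{chase}(D,\Sigma)$, which is built by applying each TGD once to each match of its body, with fresh nulls for $\mathbf Z$.

### 3.2 Datalog Rewritings

A *rewriting* of $q$ under $\Sigma$ is a negation-free Datalog program that derives its nullary goal on $D$ exactly when $D\cup\Sigma\models q$. It may use constants and built-in predicates, such as $=$, $\ne$ and $<$, whose meaning does not depend on $D$. Every variable of a rule must occur in a body atom that is not built-in.

The size of a program is its number of symbols. The depth of a nonrecursive program is the length of the longest path in its predicate dependency graph.

### 3.3 Monotone Circuits

Monotone circuits have constants and binary AND and OR gates. We pass from programs to circuits by the usual grounding argument [12].

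**Lemma 1.** *Let $\Pi$ have size $s$ and width $k\ge1$. Let a database $D_0$ and facts $\underline a_1,\dots,\underline a_N$ use $\Delta\ge 1$ constants in total. Put $F(x)=1$ iff $\Pi$ derives its goal on $D_0\cup\{\underline a_i: x_i=1\}$. Then $F$ has a monotone circuit of size $(s+\Delta)^{O(k)}$. If $\Pi$ is nonrecursive of depth $d$, then $F$ has one of depth $O(dk\log(s+\Delta))$.*

*Proof.* There are at most $G=s(s+\Delta)^k$ ground rules, and their built-in atoms have fixed truth values. One round of evaluation is a layer of ANDs of fan-in at most $s$, followed by a layer of ORs of fan-in at most $G+1$. In general $G$ rounds suffice, and in the nonrecursive case $O(d)$ do. Replace the large gates by balanced binary trees. ∎

We use two published results. For the first, fix an alphabet, a set of variables and a list of *scopes*, which are sets of variables. The associated *constraint function* has one input bit for each scope and each assignment to that scope. It outputs 1 iff some assignment to all the variables has the bits of all its restrictions set to 1.

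**Theorem 2** (Göös and Pitassi [13, Corollary 5 and Section 5]). *For infinitely many $N$ there is a constraint function with $N$ inputs, with alphabet and scopes of size $O(1)$, whose monotone circuits have depth $\Omega(N/\log N)$.*

The second is the robust sunflower lemma [14, 15, 16], in the form used in [17].

**Lemma 3.** *There is a constant $B$ with the following property. Let $\ell\ge1$ and $0<\varepsilon\le1/2$. Let $\mathcal F$ be a family of at least $(B\log(\ell/\varepsilon))^\ell$ subsets of a finite set, each of size $\ell$, and let $\mathbf U$ be a uniformly random subset of that set. Then some proper subset $A$ of a member of $\mathcal F$ is such that $\mathbf U\cup A$ contains a member of $\mathcal F$ with probability greater than $1-\varepsilon$.*

## 4 Subexponential Rewriting

Fix $f\ge1$, a schema, and a set $\Sigma$ of linear TGDs of frontier at most $f$. Hidden constants may depend on all three.

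As in [1, Lemma 1], replace each TGD $\sigma$ by $\phi\to\exists\mathbf Z\,r_\sigma(\mathbf X,\mathbf Z)$, together with one TGD $r_\sigma(\mathbf X,\mathbf Z)\to\underline a$ for each head atom $\underline a$. This preserves the answers and the frontier bound, so we may assume that heads are single atoms. Let $\mathcal R$ be the resulting schema and $w$ its maximum arity.

### 4.1 The Rewriting Algorithm

Let $q$ be an acyclic BCQ with a rooted join tree $T$. By repeating atoms, which at most doubles their number, we may assume that each node has at most two children. Let $n\ge2$ bound the number of nodes, and put
$$h=\lceil n^{1/(f+1)}\rceil,\qquad K=wh^f+\lfloor n/h\rfloor+3=O(n^{f/(f+1)}).$$

For a node $x$, let $\underline q_x$ be its atom. Let $\mathbf Y_x$ list the variables that it shares with its parent; for the root this list is empty. We introduce a predicate $\mathit{sub}_x$, defined by
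$$\delta_x:\quad \underline q_x,\ \{\mathit{sub}_y(\mathbf Y_y): y\text{ a child of }x\}\ \Rightarrow\ \mathit{sub}_x(\mathbf Y_x).$$
Since $T$ is a join tree, an instance satisfies $q$ iff these rules derive $\mathit{sub}_{\mathit{root}}$ from it.

**Definition 1 (Atom Implication).** For $\mathcal R$-atoms we write $\underline a\leadsto\underline a'$ if $\Sigma$ entails $\underline a\to\exists\mathbf Z\,\underline a'$. Here all terms are read as variables, and $\mathbf Z$ lists the terms of $\underline a'$ that are not in $\underline a$.

This is the relation that atom coverage in [1] is meant to approximate. It depends only on the two predicates and on the equalities among their terms, so for fixed $\Sigma$ it is a finite table.

**Definition 2 (Sequent).** Fix *parameters* $\mathbf X=X_1,\dots,X_w$ and $3nw$ further *local variables*. A *sequent* is an expression $\Gamma\Rightarrow\underline b$ over these variables, where $\underline b$ is a $\mathit{sub}$-atom and $\Gamma$ is a set of at most $K$ atoms, each an $\mathcal R$-atom or a $\mathit{sub}$-atom.

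The program $\Pi_q$ has a $w$-ary predicate $[S]$ for each sequent $S$. A fact $[S](\mathbf c)$ will mean that, with $\mathbf X=\mathbf c$, the implication $S$ holds for all values of the local variables. The goal is $\mathit{sub}_{\mathit{root}}$. The rules are all the instances of the following schemes in which every bracket contains a sequent.

- **(R0)** $g(X_{i_1},\dots,X_{i_w})\leftarrow r(X_1,\dots,X_j)$, for $r\in\mathcal R$ of arity $j$ and $i_1,\dots,i_w\le j$.
- **(R1)** $[S](\mathbf X)\leftarrow g(\mathbf X)$, if $S$ is a substitution instance of some $\delta_x$.
- **(R2)** $[(\Gamma\setminus\{\underline a\})\cup\Gamma'\Rightarrow\underline b](\mathbf X)\leftarrow[\Gamma\Rightarrow\underline b](\mathbf X),\ [\Gamma'\Rightarrow\underline a](\mathbf X)$.
- **(R3)** $[(\Gamma\setminus\{\underline a'\})\cup\{\underline a\}\Rightarrow\underline b](\mathbf X)\leftarrow[\Gamma\Rightarrow\underline b](\mathbf X)$, if $\underline a\leadsto\underline a'$ and every term of $\underline a'$ not in $\underline a$ is a local variable absent from $\Gamma\setminus\{\underline a'\}$ and from $\underline b$.
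- **(R4)** $[\Gamma\setminus\{\underline a\}\Rightarrow\underline b](\mathbf X)\leftarrow[\Gamma\Rightarrow\underline b](\mathbf X),\ \underline a$, if $\underline a$ contains only parameters.
- **(R5)** $\underline b\leftarrow[\emptyset\Rightarrow\underline b](\mathbf X)$, if $\underline b$ contains only parameters.

There are $n^{O(1)}$ atoms and hence $n^{O(K)}$ sequents. So $\Pi_q$ can be written down in time $n^{O(K)}$. It has width $w$, and each rule has at most two body atoms.

**Example 1.** Let $\Sigma=\{a(X)\to\exists Z\,r(X,Z)\}$, and let $q$ consist of the atom $r(A,B)$. Rule (R1) gives the sequent $r(X_1,Z)\Rightarrow\mathit{sub}_{\mathit{root}}$. The backward-chaining rule (R3) turns it into $a(X_1)\Rightarrow\mathit{sub}_{\mathit{root}}$. Then (R4) looks up $a(X_1)$ in the database, and (R5) derives the goal.

**Lemma 4.** *If $\Pi_q$ derives its goal on $D$, then $D\cup\Sigma\models q$.*

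*Proof.* Take any model of $D$ and $\Sigma$, and expand it to $I$ by adding the atoms derived by the rules $\delta_x$. We show by induction that each derived $\mathit{sub}$-fact belongs to $I$, and that each derived $[S](\mathbf c)$ has its intended meaning in $I$.

Only (R3) needs an argument. Take an assignment that satisfies $(\Gamma\setminus\{\underline a'\})\cup\{\underline a\}$. Since $I\models\Sigma$, we can change it on the terms of $\underline a'$ not in $\underline a$ so that it satisfies $\underline a'$. The change affects neither the parameters, nor $\Gamma\setminus\{\underline a'\}$, nor $\underline b$. The new assignment satisfies $\Gamma$, and hence $\underline b$. So the old one satisfies $\underline b$ too. ∎

### 4.2 Completeness

We must show that sequents with $K$ atoms suffice, although $K$ is much smaller than $n$. The first step is a standard compression of the chase, in the spirit of [18].

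**Lemma 5.** *If $D\cup\Sigma\models q$, then there are a forest $W$ with at most $3n$ nodes $u$, labelled by atoms $\underline a_u$, and a homomorphism $\mu$ from $q$ to the labels, with the following properties.*

1. *Roots are labelled by facts of $D$. If $u'$ is the parent of $u$, then $\underline a_{u'}\leadsto\underline a_u$.*
2. *The nodes containing a given null are connected; we say that the null is* born *at the highest of them. Every term of a non-root node is born there or occurs in the parent.*
3. *A node at which some null is born has at most $f$ terms that are not born there.*

*Proof.* Start with one root for each fact of $D$. For every node and every TGD that applies to its label, add a child labelled by the resulting atom, with fresh nulls. The labels of this possibly infinite forest form a model, so $q$ maps to them by some $\mu$.

Choose a node for each atom of $\mu(q)$. Keep these nodes, their pairwise lowest common ancestors and the roots of their trees. Attach each kept node to its nearest kept proper ancestor. Properties 1 and 2 are inherited, since the kept set is closed under lowest common ancestors.

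Suppose that a null is born at $u$ in $W$. Then an existential TGD was applied on the original path from the parent of $u$ to $u$. Every term common to these two nodes passed through the frontier of that TGD, which gives property 3. ∎

**Definition 3 (View).** A node $u$ of $W$ *points to* $t\ne u$ if some null of $\underline a_u$ is born at $t$. The *view* $V_j(u)$ is the set of nodes reachable from $u$ by following at most $j$ pointers.

Pointers lead to proper ancestors. The next lemma says that views grow only polynomially, with degree $f$. It is a variant of the bound on weak colouring numbers of graphs of bounded treewidth [19].

**Lemma 6.** *(i) If $u'$ is the parent of $u$, then $V_j(u)\setminus\{u\}\subseteq V_j(u')$. (ii) $|V_h(u)|\le1+wh^f$.*

*Proof.* (i) If $u$ points to $t$, then the null responsible occurs in $\underline a_{u'}$. So either $t=u'$ or $u'$ points to $t$.

(ii) Let $t\in V_h(u)\setminus\{u\}$. Put $u_0=u$. While $u_i\ne t$, let $u_{i+1}$ be the highest node to which $u_i$ points and which is not strictly above $t$. This node lies between $t$ and the second node of a shortest pointer path from $u_i$ to $t$. By (i), its pointer distance to $t$ is smaller than that of $u_i$. Hence $t$ is reached after $\ell\le h$ steps.

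For $i<\ell$, let $e_i$ count the nodes strictly above $t$ to which $u_i$ points. Then $u_{i+1}$ is the $(e_i+1)$-th highest node to which $u_i$ points. So the sequence $e_0,\dots,e_{\ell-1}$ determines $t$.

A null of $\underline a_{u_i}$ born strictly above $t$ also occurs in $\underline a_{u_{i+1}}$, so the sequence is nondecreasing. We have $e_0<w$, and $e_i<f$ for $i\ge1$ by property 3. The sequence $e_1,\dots,e_{\ell-1}$ is thus determined by $f$ multiplicities, each smaller than $h$. This leaves at most $wh^f$ possibilities for $t$. ∎

The idea is now to split the query. Subqueries of small height can be settled from a view. Subqueries of large height may have to be postponed, but few of them can be waiting at the same time.

**Lemma 7.** *If $D\cup\Sigma\models q$, then $\Pi_q$ derives its goal on $D$ by a proof tree with $O(n^2)$ nodes.*

*Proof.* Take $W$ and $\mu$ from Lemma 5, and identify the nulls with distinct local variables. For each tree of $W$, list the constants of its root fact in a tuple $\mathbf c$ of length $w$, with repetitions if needed. Identify each of these constants with the parameter at its first position. By (R0), $g(\mathbf c)$ is derived. When working in this tree, *deriving $S$* means deriving $[S](\mathbf c)$.

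For a node $x$ of $T$, let $v(x)$ be a node labelled $\mu(\underline q_x)$, and let $\underline p_x=\mathit{sub}_x(\mu(\mathbf Y_x))$. All nulls of $\underline p_x$ are born at or above $v(x)$. If there are any, let $\mathit{home}(x)$ be the lowest of their birth nodes.

Call $x$ *tall* if its height in $T$ is at least $h$, and *short* otherwise; leaves have height 0. Put $j(x)=\min(\mathrm{height}(x),h)$. An *$(x,u)$-sequent* has the form
$$\Gamma\cup\{\underline p_z:z\in E\}\Rightarrow\underline p_x$$
and satisfies three conditions:

- every atom of $\Gamma$ labels a node of $V_{j(x)}(u)$;
- the set $E$ of *pending* nodes is an antichain of tall proper descendants of $x$;
- all terms of $\underline p_x$, and of $\underline p_z$ for $z\in E$, occur in $\underline a_u$.

The pending nodes have disjoint subtrees with more than $h$ nodes each, so $|E|\le n/h$. By Lemma 6, the left-hand side has at most $K-2$ atoms.

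We prove the following by induction on the height of $x$.

(a) If $\underline p_x$ contains no null, then the fact $\underline p_x$ is derived.

(b) Otherwise, some $(x,\mathit{home}(x))$-sequent is derived.

*Initial step.* Put $u=v(x)$, and derive $\mu(\delta_x)$ by (R1). We remove $\underline p_y$ from it for each short child $y$ of $x$.

If $\underline p_y$ contains no null, use (a) and (R4). Otherwise $\mathit{home}(y)\in V_1(u)$, and we apply (R2) with the sequent given by (b) for $y$. That sequent has no pending nodes, since $y$ is short. The atoms on its left-hand side label nodes of
$$V_{j(y)}(\mathit{home}(y))\subseteq V_{j(y)+1}(u)\subseteq V_{j(x)}(u).$$
The intermediate left-hand sides have at most $|V_h(u)|+2\le K$ atoms. We obtain an $(x,v(x))$-sequent whose pending nodes are the tall children of $x$.

*Climbing step.* Suppose that we have an $(x,u)$-sequent, that $u$ has a parent $u'$, and that no null of $\underline p_x$ is born at $u$. We derive an $(x,u')$-sequent.

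Suppose first that, for some pending $z$, the atom $\underline p_z$ contains a null born at $u$. All terms of $\underline p_z$ occur in $\underline a_u$, so $\mathit{home}(z)=u$. Apply (R2) with the $(z,u)$-sequent given by (b). Both $x$ and $z$ are tall, so $j(x)=j(z)$. The node $z$ is replaced by an antichain of its proper descendants, and the result is again an $(x,u)$-sequent. Repeat until no such $z$ is left. This terminates because pending nodes only move down $T$.

The nulls born at $u$ now occur in no atom of the sequent other than $\underline a_u$, since the other atoms of $\Gamma$ label proper ancestors of $u$. Apply (R3) with $\underline a'=\underline a_u$ and $\underline a=\underline a_{u'}$. By Lemma 6(i) and property 2, the result is an $(x,u')$-sequent.

*Final step.* If $\underline p_x$ contains a null, climb from $v(x)$ to $\mathit{home}(x)$. This proves (b). Otherwise climb to the root $u$ of the tree. There $V_{j(x)}(u)=\{u\}$ and $\underline a_u\in D$. Every pending $\underline p_z$ is free of nulls, and so is derived by (a). Remove all these atoms by (R4), and apply (R5). This proves (a), which for the root of $T$ gives the goal.

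It remains to count. Apart from its appeals to the induction hypothesis, the construction for $x$ takes $O(n)$ steps of its own. Each appeal for a node $z$ removes $\underline p_z$ for good. By the same induction, the proof tree for $x$ therefore consists of one copy of the own steps of each node that lies in the subtree of $x$ and outside the subtrees of the pending nodes. The total is $O(n^2)$. ∎

### 4.3 Removing Recursion

Small proof trees can be evaluated in few rounds. The following lemma is a form of the technique of Ullman and Van Gelder [20].

**Lemma 8.** *Let $\Pi$ be a program without constants or built-ins, with width and arities at most $w$, and with one or two body atoms per rule. Suppose that its goal, whenever derivable, has a proof tree with fewer than $2^L$ nodes. Then an equivalent nonrecursive program of width at most $3w$ and depth $O(L^2)$ can be constructed in time polynomial in $L$ and the size of $\Pi$.*

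*Proof.* For all predicates $A,B,C$ of $\Pi$, all $1\le i\le L$ and all $0\le j<L$, take the following rules.

- $E^{i,0}_{A,A}(\mathbf X,\mathbf X)$.
- $E^{i,0}_{A,B}(\mathbf s,\mathbf t)\leftarrow C^{i-1}(\mathbf u)$, for each rule $A(\mathbf s)\leftarrow B(\mathbf t),C(\mathbf u)$ of $\Pi$, with the body read in either order. For a rule with one body atom, omit $C$.
- $E^{i,j+1}_{A,C}(\mathbf X,\mathbf Z)\leftarrow E^{i,j}_{A,B}(\mathbf X,\mathbf Y),\ E^{i,j}_{B,C}(\mathbf Y,\mathbf Z)$.
- $A^i(\mathbf X)\leftarrow E^{i,L}_{A,B}(\mathbf X,\mathbf Y),\ B(\mathbf Y)$, if $B$ is a database predicate.

The predicates $C^0$ are empty. Variables missing from a body are restricted to the active domain, which is definable in one round.

These rules are sound: $E^{i,j}_{A,B}(\mathbf a,\mathbf b)$ implies that $A(\mathbf a)$ is derivable in $\Pi$ if $B(\mathbf b)$ is. Conversely, by induction on $i$, the predicate $A^i$ contains every $A$-fact that has a proof tree with fewer than $2^i$ nodes. To see this, walk from the root to a leaf, always entering a largest subtree. The walk has fewer than $2^L$ steps, and every subtree hanging off it has fewer than $2^{i-1}$ nodes. So $\mathit{goal}^L$ serves as the new goal. ∎

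**Theorem 9.** *Fix $f\ge1$, a schema, and a set $\Sigma$ of linear TGDs of frontier at most $f$. Every acyclic BCQ $q$ with $n\ge2$ atoms has a nonrecursive rewriting of width $O(1)$ and depth $O(\log^2n)$, without constants or built-ins, whose size and construction time are*
$$2^{O(n^{f/(f+1)}\log n)}.$$
*Moreover, $D\cup\Sigma\models q$ can be decided within this bound times $O(|D|\log|D|)$.*

*Proof.* By Lemmas 4 and 7, $\Pi_q$ is a rewriting, and Lemma 8 applies with $L=O(\log n)$. For the last claim, note that the value of $\mathbf X$ determines an instance of any of (R1)–(R5), and that only the $O(|D|)$ tuples of $g$ matter. Ground the rules on these tuples, sort the ground atoms, and run unit propagation. ∎

The same construction allows width to be exchanged for size.

**Corollary 10.** *Under the same assumptions, $q$ has a nonrecursive rewriting of polynomial size and width $O(n^{f/(f+1)}\log n)$ that uses two constants.*

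*Proof.* Encode each sequent $S$ by a string of $O(K\log n)$ bits, and replace $[S](\mathbf X)$ by $\mathit{seq}(\mathit{code}(S),\mathbf X)$. Each of (R1)–(R3) becomes a single rule. Each of (R4) and (R5) becomes $O(n)$ rules, one per atom over the parameters.

Each new rule must test that its at most three codes are related as the scheme requires. This test has a Boolean circuit of polynomial size, with negations only at the inputs. Give each gate a predicate that holds the bit strings on which the gate is true. These predicates are definable from the constants 0 and 1 in width $O(K\log n)$. Finally, unroll the recursion $O(n^2)$ times, which suffices by Lemma 7. ∎

## 5 Hard Ontologies

### 5.1 Simulating Disjunction

Call the following predicates *visible*: the unary predicates $\mathit{bit}_0,\mathit{bit}_1,\mathit{on},\mathit{start},\mathit{idle}$, and the binary predicates $\mathit{ptr}_i,\mathit{ch}_0,\mathit{ch}_1,\mathit{in}$. We describe queries by formulas
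$$\varphi::=A\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\langle r\rangle\varphi$$
over these predicates. An element satisfies $\langle r\rangle\varphi$ if one of its $r$-successors satisfies $\varphi$. For a word $\pi=r_1\cdots r_j$, we abbreviate $\langle r_1\rangle\cdots\langle r_j\rangle$ by $\langle\pi\rangle$. For a bit string $u$, we write $\mathit{ch}_u$ for the word $\mathit{ch}_{u_1}\mathit{ch}_{u_2}\cdots$. The size $|\varphi|$ is measured with abbreviations expanded.

Given $\Sigma$, let $\Sigma^\vee$ add the following TGDs, for $i\in\{1,2\}$:
$$\mathit{el}(X)\to\exists Z\exists Y\ \mathit{pick}(X,Z),\ \mathit{go}_i(Z,X),\ \mathit{go}_{3-i}(Z,Y),\ \mathit{sink}(Y),$$
$$\mathit{sink}(X)\to\exists Y\ \mathit{sink}(Y),\ \textstyle\bigwedge_A A(X),\ \bigwedge_r r(X,Y).$$
Here $A$ ranges over the visible unary predicates, and $r$ over the visible binary predicates and $\mathit{pick},\mathit{go}_1,\mathit{go}_2$. The predicates $\mathit{pick}$, $\mathit{go}_i$ and $\mathit{sink}$ occur neither in $\Sigma$ nor in our databases.

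**Lemma 11.** *Suppose that the bodies of $\Sigma$ use only the predicate $\mathit{reg}$. For each $\varphi$ there is a tree-shaped BCQ $q_\varphi$ with $\Theta(|\varphi|)$ atoms and the following property. If all elements of $\mathit{chase}(D,\Sigma)$ satisfy $\mathit{el}$, then $D\cup\Sigma^\vee\models q_\varphi$ iff some element of $\mathit{chase}(D,\Sigma)$ satisfies $\varphi$.*

*Proof.* Obtain $\varphi^*$ by recursively replacing each $\psi_1\vee\psi_2$ with $\langle\mathit{pick}\rangle(\langle\mathit{go}_1\rangle\psi_1^*\wedge\langle\mathit{go}_2\rangle\psi_2^*)$. Let $q_\varphi$ ask for an element that satisfies $\mathit{el}$ and $\varphi^*$.

The new TGDs produce no $\mathit{reg}$- or $\mathit{el}$-atoms, and no visible atom whose first argument is an old element. Every sink satisfies every formula without disjunction. An old element $e$ has two $\mathit{pick}$-successors. From the $i$-th of them, $\mathit{go}_i$ leads only to $e$, and $\mathit{go}_{3-i}$ leads to a sink. By induction, $e$ satisfies $\varphi^*$ in the new chase iff it satisfies $\varphi$ in the old one. ∎

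### 5.2 Storing Assignments in the Chase

For $f\ge1$, let $\Sigma_f$ consist of the following TGDs, for $1\le j\le f$ and $\beta\in\{0,1\}$:
$$\mathit{reg}(Y_1,\dots,Y_f)\to\exists Z\ \mathit{reg}(\underbrace{Z,\dots,Z}_{j},Y_{j+1},\dots,Y_f),\ \mathit{el}(Z),\ \mathit{bit}_\beta(Z),\ \bigwedge_{i\le f}\mathit{ptr}_i(Z,Y_i).$$
Let $\Sigma_\infty$ consist of the following TGDs, for $\beta\in\{0,1\}$:
$$\mathit{reg}(Y_1),\mathit{reg}(Y_2)\to\exists Z\ \mathit{reg}(Z),\ \mathit{el}(Z),\ \mathit{bit}_\beta(Z),\ \mathit{ptr}_1(Z,Y_1),\ \mathit{ptr}_2(Z,Y_2).$$
The set $\Sigma_f^\vee$ is linear and has frontier $f$. The set $\Sigma_\infty^\vee$ is sticky.

**Lemma 12.** *Let $f\in\{1,2,\dots,\infty\}$ and $M\ge2$. There are words $\pi_0,\dots,\pi_M$ over the predicates $\mathit{ptr}_i$, of length $O(M^{1/f})$ for finite $f$ and $O(\log M)$ for $f=\infty$, with the following properties. Put $\lambda_{a,\beta}=\langle\pi_a\rangle\mathit{bit}_\beta$ for $1\le a\le M$. Let $D$ contain $\mathit{reg}(c,\dots,c)$ and no $\mathit{ptr}$- or $\mathit{bit}$-facts. Then, in $\mathit{chase}(D,\Sigma_f)$:*

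1. *no element satisfies both $\lambda_{a,0}$ and $\lambda_{a,1}$;*
2. *for every $\alpha\in\{0,1\}^M$, some element satisfies all the formulas $\lambda_{a,\alpha_a}$ and reaches $c$ along $\pi_0$.*

*Proof.* Every element has at most one $\mathit{ptr}_i$-successor and at most one bit label. This gives property 1 for any choice of words.

For finite $f$, put $H=\lceil M^{1/f}\rceil$ and $z_0=c$. Follow a chain of TGD applications that creates $z_1,\dots,z_{H^f}$. At step $p$, use the largest $j\le f$ such that $H^{j-1}$ divides $p$, and use $\beta=\alpha_p$ if $p\le M$.

After step $p$, the $i$-th argument of $\mathit{reg}$ is $z_{p'}$, where $p'$ is the largest multiple of $H^{i-1}$ not exceeding $p$. So if $p>0$ is a multiple of $H^{i-1}$, then $\mathit{ptr}_i$ leads from $z_p$ to $z_{p-H^{i-1}}$. Write $H^f-a=\sum_{i\le f}e_iH^{i-1}$ with $0\le e_i\le H$. The word $\pi_a=\mathit{ptr}_f^{e_f}\cdots\mathit{ptr}_1^{e_1}$ has length at most $fH$, and leads from $z_{H^f}$ to $z_a$.

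For $f=\infty$, take a complete binary tree of height $O(\log M)$ with at least $M$ inner nodes. Label its inner nodes with bits, using $\alpha$ for the first $M$ of them. Map the leaves to $c$. Working upwards, map each inner node to the null created from its children's images with the required bit. Let $\pi_a$ be the path from the root to the $a$-th inner node, and let $\pi_0$ be a path to a leaf. ∎

## 6 Limits of Rewriting Optimization

The bounds of this section concern all rewritings in the sense of Section 3.2, however they were obtained. In particular, they survive factorization, query elimination and subsumption tests.

### 6.1 Size, Width and Depth

**Theorem 13.** *Fix $f\ge1$. For infinitely many $n$ there is a tree-shaped BCQ with $n$ atoms such that every nonrecursive rewriting under $\Sigma_f^\vee$, of size $s$, width $k$ and depth $d$, satisfies*
$$d\,k\log(s+n)=\Omega\big(n^{f/(f+1)}/\log n\big).$$
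*For the sticky set $\Sigma_\infty^\vee$, the same holds with $\Omega(n/\log^2n)$ on the right.*

*Proof.* Take a constraint function $F$ with $N$ inputs from Theorem 2. Encode each letter by a block of $O(1)$ bits, using a surjection from blocks onto the alphabet. An assignment to the variables that occur in scopes is then given by $M=O(N)$ bits. Name the inputs of $F$ by distinct strings of length $b=\lceil\log N\rceil$.

The database has a constant $c_u$ for each bit string $u$ of length at most $b$. Let $c$ be the constant for the empty string. The facts are $\mathit{reg}(c,\dots,c)$, all $\mathit{el}(c_u)$ and all $\mathit{ch}_\beta(c_u,c_{u\beta})$. In addition, $\mathit{on}(c_u)$ is present iff the input named $u$ is 1.

Consider a scope, and let $\gamma$ be a truth assignment to the $O(1)$ bits that encode its variables. Let $u$ name the input for this scope and the assignment that $\gamma$ encodes. Form the formula
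$$\bigvee_{a\in\mathrm{dom}(\gamma)}\lambda_{a,1-\gamma(a)}\ \vee\ \langle\pi_0\rangle\langle\mathit{ch}_u\rangle\mathit{on},$$
and let $\varphi$ be the conjunction of these formulas over all scopes and all $\gamma$.

Suppose that $F=1$, as witnessed by an assignment with code $\alpha$. Then the element given by Lemma 12(2) satisfies $\varphi$.

Conversely, let $e$ satisfy $\varphi$. By Lemma 12(1), we can choose $\alpha$ so that $e$ satisfies no $\lambda_{a,1-\alpha_a}$. For each scope, take the conjunct in which $\gamma$ is the restriction of $\alpha$. Its last disjunct must hold. Since $\mathit{ch}$- and $\mathit{on}$-atoms occur only in the database, the input named $u$ is 1. Hence $F=1$.

Let $n$ be the number of atoms of $q_\varphi$. Then $n\ge N$. Moreover, $n=O(N^{1+1/f})$ for finite $f$, and $n=O(N\log N)$ for $f=\infty$. The database has $O(N)$ constants. Lemmas 11 and 1 and Theorem 2 now give $dk\log(s+n)=\Omega(N/\log N)$, and both claims follow. ∎

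Thus the exponent $f/(f+1)$ in Theorem 9 cannot be lowered, even if width and depth are allowed to be $n^{o(1)}$. The theorem also does not extend to sticky sets with any exponent below 1.

For arbitrary algorithms we use ETH. By [21], it implies that 3-SAT cannot be solved in time $2^{o(M)}$, where $M$ is the number of variables plus the number of clauses.

**Theorem 14.** *Assume ETH and fix $f\ge1$. Under $\Sigma_f^\vee$, tree-shaped BCQs with $n$ atoms cannot be answered in time $2^{o(n^{f/(f+1)})}$, even on a fixed database. Rewritings of bounded width, recursive or not, cannot be constructed in that time either.*

*Proof.* Let $D=\{\mathit{reg}(c,\dots,c),\mathit{el}(c)\}$. Obtain $\varphi$ from a 3-CNF formula by replacing the literals $x_a$ and $\neg x_a$ with $\lambda_{a,1}$ and $\lambda_{a,0}$. By Lemmas 11 and 12, the formula is satisfiable iff $D\cup\Sigma_f^\vee\models q_\varphi$. The query has $O(M^{1+1/f})$ atoms, which proves the first claim. The second follows because a program of bounded width can be evaluated on $D$ in time polynomial in its size. ∎

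### 6.2 Recursive Programs for DL-Lite

For $f=1$ we can drop both the depth restriction and ETH. We need a function of high monotone circuit size that a small query can compute. Ours is a partite, sparsely encoded variant of the function of Harnik and Raz [22]. Its lower bound follows the argument of Cavalar, Kumar and Rossman [17].

Let $b$ be large, and put
$$m=2^b,\qquad\kappa=\lfloor m/(2b)\rfloor,\qquad t=2\lfloor\kappa^2/(300m)\rfloor=\Theta(m/b^2).$$

**Lemma 15.** *There are vectors $g_1,\dots,g_m\in\mathbb F_2^\kappa$, each with at most four nonzero entries, any $t$ of which are linearly independent.*

*Proof.* Let each $g_i$ be a sum of four independent random unit vectors. If $j$ given vectors sum to zero, then their $4j$ unit vectors can be matched in equal pairs. This has probability at most $(4j/\kappa)^{2j}$. So the probability of a dependency among at most $t$ vectors is at most
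$$\sum_{j=1}^t\Big(\frac{\mathrm em}{j}\Big)^j\Big(\frac{4j}{\kappa}\Big)^{2j}=\sum_{j=1}^t\Big(\frac{16\mathrm emj}{\kappa^2}\Big)^j\le\sum_{j\ge1}3^{-j}<1.\qquad∎$$

A *seed* is a tuple $y=(y_0,\dots,y_{b-1})$ of vectors in $\mathbb F_2^\kappa$. For $1\le i\le m$, let $v_i(y)\in\{0,\dots,m-1\}$ be the number whose $j$-th bit is the inner product $g_i\cdot y_j$. Define a function of $m^2$ inputs $x_{i,v}$ by
$$F(x)=\bigvee_y\ \bigwedge_{i=1}^m x_{i,v_i(y)}.$$

**Lemma 16.** *For large $b$, every monotone circuit for $F$ has at least $2^{t-1}$ gates.*

*Proof.* Regard an input as a set of pairs $(i,v)$. Let $\mathbf P=\{(i,v_i(y)):i\le m\}$ for a random seed $y$, and let $\mathbf U$ be a uniformly random set. Then $F(\mathbf P)=1$. By Lemma 15, $\Pr[A\subseteq\mathbf P]\le m^{-|A|}$ whenever $|A|\le t$. There are at most $2^{m/2}$ seeds, so $\Pr[F(\mathbf U)=1]\le2^{-m/2}\le1/2$.

Put $\varepsilon=m^{-4t}$ and $r=B\log(t/\varepsilon)$. Since $r=O(m/b)$, we may assume that $r\le m/4$.

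We *close* a monotone function $G$ as follows. While there is a set $A$ with $|A|\le t$, $G(A)=0$ and $\Pr[G(\mathbf U\cup A)=1]>1-\varepsilon$, make $G$ accept all supersets of $A$. One such step changes the value on $\mathbf U$ with probability
$$\Pr[A\subseteq\mathbf U,\ G(\mathbf U)=0]\le\Pr[G(\mathbf U\cup A)=0]<\varepsilon.$$
There are at most $m^{3t}$ steps. So closing changes the value on $\mathbf U$ with probability at most $m^{-t}$.

For $1\le\ell\le t$, a closed function has fewer than $r^\ell$ minterms (minimal accepted sets) of size $\ell$. Otherwise Lemma 3 would force it to accept a proper subset of a minterm. Hence $\mathbf P$ contains a minterm of size $\ell$ with probability at most $(r/m)^\ell\le4^{-\ell}$.

Take a circuit for $F$ with $S$ gates. We assign to each gate an approximator whose minterms have size at most $t/2$. Inputs and constants approximate themselves. At a gate, apply its operation to the two approximators and close the result. All minterms now have size at most $t$, and we delete those larger than $t/2$. The deletion changes the value on $\mathbf P$ with probability at most $\sum_{\ell>t/2}4^{-\ell}\le2^{-t}$.

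Closing only raises values, and deletion only lowers them. The approximator $G$ of the output therefore satisfies
$$\Pr[G(\mathbf U)=1,\ F(\mathbf U)=0]\le Sm^{-t},\qquad\Pr[G(\mathbf P)=0]\le S2^{-t}.$$
If $G$ is constantly 1, the first inequality gives $S\ge m^t/2$. Otherwise all its minterms are nonempty, so $\Pr[G(\mathbf P)=1]\le\sum_{\ell\ge1}4^{-\ell}=1/3$. The second inequality then gives $S\ge2^{t-1}$. ∎

A query with a separate path to the database for each input $x_{i,v}$ would have more than $m^3$ atoms, and would give only the exponent $1/3$. We use one path for each $i$ instead. The path conveys the value $v_i$ by *how late* it arrives at the database.

Write $\mathit{ptr}$ for $\mathit{ptr}_1$. Let $\Sigma_{\mathrm{DL}}$ be $\Sigma_1$ together with the TGD
$$\begin{aligned}\mathit{reg}(X)\to\exists Z_1Z_2Z_3\ \ &\mathit{in}(X,Z_1),\ \mathit{in}(Z_1,Z_2),\ \mathit{ptr}(Z_2,Z_3),\ \mathit{ptr}(Z_3,Z_2),\\&\mathit{ptr}(Z_2,Z_1),\ \mathit{ptr}(Z_1,X),\ \mathit{idle}(Z_3),\ \mathit{el}(Z_1),\ \mathit{el}(Z_2),\ \mathit{el}(Z_3).\end{aligned}$$
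A walk along $\mathit{ptr}$ can wait by alternating between $Z_2$ and $Z_3$, and then leave through $Z_1$.

Every TGD of $\Sigma_{\mathrm{DL}}^\vee$ has a unary body, and a head of unary and binary atoms whose underlying undirected graph is a tree. It can therefore be written in DL-Lite$_{\mathcal R}$, with one fresh role for each edge of the tree. For instance, the edge from $X$ to $Z_1$ becomes
$$\mathit{reg}\sqsubseteq\exists\rho,\qquad\rho\sqsubseteq\mathit{in},\qquad\rho\sqsubseteq\mathit{ptr}^-,\qquad\exists\rho^-\sqsubseteq\mathit{el},$$
and the next edge is generated from $\exists\rho^-$. Our databases and queries do not use the fresh roles, so the translation changes none of the answers below.

**Theorem 17.** *There is a DL-Lite$_{\mathcal R}$ ontology with the following property. For infinitely many $n$ there is a tree-shaped BCQ with $n$ atoms such that every rewriting of size $s$ and width $k$, recursive or not, satisfies*
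$$k\log(s+n)=\Omega\big(\sqrt n/\log^3n\big).$$

*Proof.* We use $\Sigma_{\mathrm{DL}}^\vee$, and reason in the chase under $\Sigma_{\mathrm{DL}}$.

*The database.* Take a $\mathit{ptr}$-path $c_0,c_1,\dots,c_{2m-2}$ of elements that satisfy $\mathit{idle}$, and add $\mathit{reg}(c_0)$ and $\mathit{start}(c_0)$. Make each $c_j$ the root of its own complete binary tree of height $b$, with edges $\mathit{ch}_0$ and $\mathit{ch}_1$. All $O(m^2)$ constants satisfy $\mathit{el}$.

Let $u_1,\dots,u_m$ list the bit strings of length $b$. The leaf reached from $c_{2(m-1-v)}$ along $\mathit{ch}_{u_i}$ satisfies $\mathit{on}$ iff $x_{i,v}=1$. There are no other $\mathit{on}$-facts.

*Storing a seed.* Put $M=(m+\kappa)b$. The elements that satisfy
$$\varphi_0=(\mathit{bit}_0\vee\mathit{bit}_1)\wedge\langle\mathit{ptr}^M\rangle\mathit{start}$$
are the first elements $z_M$ of the $\mathit{ptr}$-paths $z_M,\dots,z_1,c_0$ created by $\Sigma_1$. Every string of $M$ bits labels such a path. From $z_M$, the bit at $z_a$ is read by $\langle\mathit{ptr}^{M-a}\rangle\mathit{bit}_\beta$.

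For $1\le i\le m$, let $v_i$ be the number whose $j$-th bit labels $z_{ib-j}$, for $0\le j<b$. Read the remaining $\kappa b$ bits as a seed $y$. The condition that $v_i=v_i(y)$ for all $i$ consists of $mb$ parity equations, each on at most five bits. Writing each in conjunctive normal form gives a formula $\varphi_1$ of size $O(mbM)=O(m^2b^2)$.

*Reading an input.* For $0\le v<m$, let $v[j]$ be the $j$-th bit of $v$. Define
$$\begin{aligned}\eta_v&=\mathit{idle}\vee\mathit{bit}_0\vee\mathit{bit}_1\vee\langle\mathit{ptr}\rangle\textstyle\bigwedge_{j<b}\langle\mathit{ptr}^j\rangle\mathit{bit}_{v[j]},\\ \tau_{i,m}&=\langle\mathit{ptr}^{ib}\rangle\langle\mathit{ch}_{u_i}\rangle\mathit{on},\\ \tau_{i,v}&=\langle\mathit{ptr}\rangle\big(\eta_v\wedge\langle\mathit{ptr}\rangle\tau_{i,v+1}\big),\\ \theta_i&=\langle\mathit{ptr}^{M-ib}\rangle\langle\mathit{in}\rangle\langle\mathit{in}\rangle\tau_{i,0}.\end{aligned}$$

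We claim that $z_M$ satisfies $\theta_i$ iff $x_{i,v_i}=1$. Let $Z_1,Z_2,Z_3$ denote the nulls attached to $z_{ib}$. The prefix of $\theta_i$ leads to $Z_2$. From there, $\tau_{i,0}$ asks for a $\mathit{ptr}$-walk of $2m+ib$ steps. The walk must satisfy $\eta_v$ after $2v+1$ steps, for each $v<m$, and must end in an element that satisfies $\langle\mathit{ch}_{u_i}\rangle\mathit{on}$.

Such a walk ends in the database. So it passes through $Z_1$, exactly once, after some odd number $2v+1$ of steps. The rest of the walk is forced, and it reaches $c_0$ after $2v+2+ib$ steps in total. Hence $v<m$, and the walk ends at $c_{2(m-1-v)}$. At $Z_1$ only the last disjunct of $\eta_v$ can hold, and it says that $v=v_i$. The final test then says that $x_{i,v_i}=1$.

Conversely, suppose that $x_{i,v_i}=1$, and take the walk that is at $Z_1$ after $2v_i+1$ steps. It satisfies $\eta_{v_i}$ there, and it passes the final test. After any other odd number of steps it is at $Z_3$, at some $z_a$ or at some $c_j$. These elements satisfy every $\eta_v$. This proves the claim.

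*Conclusion.* Put $\varphi=\varphi_0\wedge\varphi_1\wedge\bigwedge_i\theta_i$. Some element satisfies $\varphi$ iff $F(x)=1$. Each $\theta_i$ has size between $m$ and $O(mb^2)$. So the number $n$ of atoms of $q_\varphi$ is $\Omega(m^2)$ and $O(m^2b^2)$. It follows that $b=\Theta(\log n)$ and $t=\Omega(\sqrt n/\log^3n)$. Lemmas 11, 1 and 16 give $(s+n)^{O(k)}\ge2^{t-1}$, as required. ∎

For acyclic BCQs under fixed sets of DL-Lite$_{\mathcal R}$ positive inclusions, this settles both ends of the trade-off in the worst case. With bounded width, the optimal size is $2^{n^{1/2\pm o(1)}}$, by Theorems 9 and 17. With polynomial size, the optimal width lies between $\Omega(\sqrt n/\log^4n)$ and $O(\sqrt n\log n)$, by Theorem 17 and Corollary 10.

## 7 Future Work

Our upper and lower bounds differ by polylogarithmic factors in the exponent. For $f\ge2$, we have not proved an unconditional bound with exponent $f/(f+1)$ for programs of unrestricted depth. The reduction in Theorem 13 would turn any monotone size bound for constraint functions with bounded alphabet and scopes into a bound for such programs.

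We also do not know whether Theorem 9 extends to queries of bounded treewidth. Its proof relies on each interface between subqueries being mapped into a single atom of the chase.
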